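\documentclass[abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem,hyperref}
\addtokomafont{disposition}{\rmfamily}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\sd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{The Spectrum of Lipschitz Learning and the Density of Sphere Packings}
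\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz learning minimizes the largest weighted difference of a function across the edges of a graph. Roith and Bungert identified the continuum limit of this energy and of its ground states. Its higher min-max values $\Lambda_k$, the variational eigenvalues of the infinity Laplacian, are much less understood. If $R_k$ is the largest common radius of $k$ disjoint balls, then $\Lambda_k\le 1/R_k$, with equality for $k=1,2$. The classical converse loses a factor $2$, which in dimension $d$ is a factor $2^d$ in the number of eigenvalues.

In this work we remove the exponential loss. On every weighted graph, the number of eigenvalues up to $1/r$ equals the packing number at radius $r$ up to a squared logarithm. In every bounded domain of $\R^d$ the two numbers agree up to a factor $O(d^2\log^2(2/\eps))$ if the radius may shrink by a factor $1-\eps$. As a consequence, the constant in the Weyl law of the infinity Laplacian is the optimal sphere packing density of $\R^d$, up to a factor $O(d^2\log^2 d)$, and $\lim_{k\to\infty}\Lambda_kR_k=1-O(d^{-1}\log d)$. We show that the packing formula is also asymptotically exact for the $p$-Laplacian when $p\gg d\gg1$, and we prove a continuum limit for the spectra of geometric graphs which is uniform in the index.

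\medskip\noindent
\textbf{Keywords:} Lipschitz learning, infinity Laplacian, variational eigenvalues, Weyl law, sphere packing, continuum limit

\smallskip\noindent
\textbf{AMS Subject Classification:} 35P30, 35P20, 35R02, 52C17, 58E05
\end{abstract}

\tableofcontents

\section{Introduction}

An energy on a data graph can be used in two ways. Minimizing it subject to given labels solves a semi-supervised learning problem, and its eigenvalues describe how the data split into clusters. In Lipschitz learning \cite{KRSS,Cal} the energy of a function $u$ on a weighted graph $(X,w)$ is
\begin{equation}\label{eq:graphenergy}
\max_{x,y\in X} w(x,y)\,|u(x)-u(y)|.
\end{equation}
Roith and Bungert \cite{RB} proved that on geometric graphs this functional, suitably scaled, $\Gamma$-converges to a multiple of $\|\nabla u\|_{L^\infty}$. They deduced the convergence of ground states and identified the limit as a distance function. The bottom of the spectrum is thus a purely metric quantity.

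The natural metric candidate for the rest of the spectrum comes from sphere packing. Cones over $k$ disjoint balls of radius $R$ span a $k$-dimensional space on which $\|\nabla u\|_{L^\infty}/\|u\|_{L^\infty}=1/R$. Hence the $k$-th min-max value of this quotient satisfies
\begin{equation}\label{eq:JL}
\Lambda_k\le 1/R_k,
\end{equation}
where $R_k$ is the largest possible radius. Equality holds for $k=1$ by \cite{JLM} and for $k=2$ by the work of Juutinen and Lindqvist \cite{JL}. For $k\ge3$ it can fail, see Example~\ref{ex:ball}, and the question is how close the spectrum stays to the packing radii. A covering argument gives $\Lambda_k\ge 1/(2R_k)$. In dimension $d$ this determines the number of eigenvalues below a given level only up to a factor $2^d$. Since the optimal packing density lies between $2^{-d}$ and $1$ for trivial reasons, such a bound cannot tell whether the spectrum is governed by packings, by coverings, or just by volume.

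We show that it is governed by packings: the factor $2^d$ can be replaced by a polynomial in $d$.

\subsection{Assumptions and Main Results}

Let $(X,\sd)$ be a compact metric space and let $\cO\subset X$ be a non-empty closed set, on which we prescribe the label $0$. For $u\in C(X)$ we put
\[
\cE(u):=\begin{cases}\Lip(u)&\text{if }u=0\text{ on }\cO,\\ \infty&\text{else.}\end{cases}
\]
The \emph{variational eigenvalues} are
\begin{equation}\label{eq:minmax}
\Lambda_k:=\inf_{\gamma(A)\ge k}\ \sup_{u\in A}\cE(u),\qquad k=1,2,\dots,
\end{equation}
where $A$ runs through the compact symmetric subsets of $\{u\in C(X):\|u\|_\infty=1\}$, $\gamma$ is the Krasnoselskii genus (see Section~\ref{sec:genus}), and $\inf\emptyset=\infty$.

A set is \emph{$t$-separated} if any two of its points have distance at least $t$. For $Y\subset X$ and $r>0$ let $P_r(Y)$ be the largest cardinality of a $2r$-separated subset of $Y$. With $X_r:=\{x\in X:\sd(x,\cO)\ge r\}$ we define the \emph{counting function}, the \emph{packing number} and the \emph{packing radii} by
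\[
\cN(r):=\#\{k:\Lambda_k\le 1/r\},\qquad \cP(r):=P_r(X_r),\qquad R_k:=\sup\{r:\cP(r)\ge k\}.
\]
In this notation \eqref{eq:JL} reads $\cP(r)\le\cN(r)$. We work in two settings.
\begin{enumerate}
\item[(G)] $X$ is the vertex set of a finite connected graph with symmetric weights $w\ge0$, and $\sd$ is the path metric for the edge lengths $1/w(x,y)$. Then $\Lip(u)$ equals \eqref{eq:graphenergy}.
\item[(C)] $X=\overline\Omega$ with the Euclidean distance, where $\Omega\subset\R^d$ is a bounded domain, $\cO\ne\overline\Omega$, and either $\partial\Omega\subset\cO$ or $\Omega$ is convex. Then $\Lip(u)=\|\nabla u\|_{L^\infty(\Omega)}$ for functions vanishing on $\cO$.
\end{enumerate}
Setting (C) contains the Dirichlet problem $\cO=\partial\Omega$, with no regularity assumption on the boundary. We write $|\cdot|$ for Lebesgue measure, $B_r$ for a ball of radius $r$, and $\log$ for the natural logarithm. The optimal sphere packing density of $\R^d$ is
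\[
\Delta_d:=\lim_{L\to\infty}|B_1|\,L^{-d}\,P_1([0,L]^d).
\]

\paragraph{Main results}
The first two theorems reverse \eqref{eq:JL}. On graphs nothing is lost in the radius.

\begin{theorem}[Reverse packing inequality on graphs]\label{thm:graph}
In setting (G), let $N$ be the number of vertices. For every $r>0$ with $\cP(r)\geq1$ we have
\[
\cP(r)\le\cN(r)\le 100\,\cP(r)\,\log^2\frac{6N}{\cP(r)}.
\]
\end{theorem}

\begin{theorem}[Reverse packing inequality in the continuum]\label{thm:cont}
In setting (C), let $\eps\in(0,1)$ and $K:=100\,d^2\log^2(24/\eps)$. For every $r>0$ we have
\[
\cP(r)\le\cN(r)\le K\,\cP\big((1-\eps)r\big).
\]
In particular, for every $k\ge1$,
\[
\frac{1-\eps}{R_{\lceil k/K\rceil}}\le\Lambda_k\le\frac1{R_k}.
\]
\end{theorem}

Their principal consequence concerns the growth of the spectrum.

\begin{theorem}[Weyl constant and packing density]\label{thm:weyl}
There is a constant $\theta_d$, depending only on $d$, such that in setting (C)
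\[
\cN(r)\sim\theta_d\,\frac{|\Omega\setminus\cO|}{|B_r|},\qquad r\to0.
\]
It satisfies
\begin{equation}\label{eq:theta}
\Delta_d\le\theta_d\le 300\,d^2\log^2(48d)\,\Delta_d.
\end{equation}
Consequently,
\begin{equation}\label{eq:product}
\lim_{k\to\infty}\Lambda_kR_k=\Big(\frac{\Delta_d}{\theta_d}\Big)^{1/d}=1-O\Big(\frac{\log d}{d}\Big),\qquad d\to\infty.
\end{equation}
\end{theorem}

Determining the exponential order of the Weyl constant is therefore the same problem as determining the exponential order of the densest sphere packing. For instance, the bound of Kabatiansky and Levenshtein \cite{KL} gives
\begin{equation}\label{eq:KL}
2^{-d}\le\theta_d\le 2^{-(0.599+o(1))d}.
\end{equation}

The last two theorems carry this information over to the usual approximations of the infinity Laplacian. For $1<p<\infty$ let
\[
\Lambda_{k,p}:=\inf_{\gamma(A)\ge k}\ \sup_{u\in A}\frac{\|\nabla u\|_{L^p}}{\|u\|_{L^p}},
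\]
where $A\subset W_0^{1,p}(\Omega)\setminus\{0\}$ is compact and symmetric. Thus $\Lambda_{k,p}^p$ is the $k$-th variational Dirichlet eigenvalue of the $p$-Laplacian.

\begin{theorem}[The $p$-Laplacian]\label{thm:p}
Let $\Omega\subset\R^d$ be a bounded domain, $\cO=\partial\Omega$ and $3d\le p<\infty$. For all $k\ge1$,
\[
\kappa^{-1}\Lambda_k\le\Lambda_{k,p}\le\kappa\,\Lambda_k,\qquad \kappa:=\Big(1+\frac{4d}p\Big)\Big(\frac{2p}d\Big)^{d/p}.
\]
In particular, $\limsup_{k\to\infty}|\Lambda_{k,p}R_k-1|$ tends to zero as $d\to\infty$ and $p/d\to\infty$, uniformly in $\Omega$.
\end{theorem}

For geometric graphs we adopt the hypotheses of \cite{RB} on the kernel and the point clouds. Let $\eta:[0,\infty)\to[0,\infty)$ be non-increasing, compactly supported, and positive and continuous at $0$, and put $\sigma_\eta:=\sup_{t>0}t\,\eta(t)$. Let $\cO_n\subset\Omega_n\subset\overline\Omega$ be finite sets and $s_n>0$. With $d_H$ denoting the Hausdorff distance, we assume
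\begin{equation}\label{eq:scaling}
s_n\to0,\qquad \delta_n:=\max\{d_H(\Omega_n,\overline\Omega),\,d_H(\cO_n,\cO)\}=o(s_n).
\end{equation}
Let $\Lambda_k^n$ be the values \eqref{eq:minmax} for the graph on $\Omega_n$ with weights $s_n^{-1}\eta(|x-y|/s_n)$ and label set $\cO_n$.

\begin{theorem}[Continuum limit of the spectrum]\label{thm:limit}
Assume (C) and \eqref{eq:scaling}. If $k_n\ge1$ satisfies $k_ns_n^d\to0$, then
\[
\lim_{n\to\infty}\ \max_{1\le k\le k_n}\left|\frac{\Lambda_k^n}{\sigma_\eta\Lambda_k}-1\right|=0.
\]
\end{theorem}

\subsection{Related Work}

The eigenvalue problem for the infinity Laplacian was introduced in \cite{JLM}, and its higher eigenvalues were first studied in \cite{JL} as limits of those of the $p$-Laplacian. Ground states are treated in \cite{BKB,BK,RB}. The lack of a characterization beyond $k=2$ is pointed out in \cite{BBT}. On graphs, Deidda, Burger, Putti and Tudisco \cite{DBPT} prove \eqref{eq:JL}, equality for $k\le2$, and a lower bound in which the packing radius is indexed by the number of nodal domains of an eigenfunction; see also \cite{DTZ}. Theorem~\ref{thm:graph} needs no information on nodal domains.

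The comparison of nonlinear spectra with packings and coverings, up to constant factors in the radius, goes back to Gromov \cite{Gro}. A Weyl law for the $p$-Laplacian was conjectured by Friedlander \cite{Fri} and proved for the cohomological index by Mazurowski \cite{Maz}, following the work \cite{LMN} on the volume spectrum. These results do not identify the constant. The existence of $\theta_d$ comes from a subadditivity argument of the same kind, and the new content of Theorem~\ref{thm:weyl} is the upper bound in \eqref{eq:theta}. Proposition~\ref{prop:linear} shows that no argument by linear constraints, such as the covering argument, can give this bound.

Our proofs compare the sublevel sets of $\cE$ with box complexes, which originate in Lov\'asz's proof of Kneser's conjecture \cite{Lov,MZ}. The work closest to our bound for box complexes is a recent preprint of Frick et al.\ \cite{Frick}, which we cite from memory. As we recall it, it uses Morse theory to bound the index of a symmetric subcomplex of the boundary of the $N$-dimensional cross-polytope by $O(v\log^2N)$, where $v$ is its VC dimension. For a box complex $v$ is the clique number. Together with Lemma~\ref{lem:reduction} this would give Theorem~\ref{thm:graph}, up to the constant, with $\log N$ in place of $\log(6N/\cP(r))$. We claim no priority for that form of the bound or for the use of Morse theory to prove it, and we do not rely on \cite{Frick}. Our Morse function is built from the Motzkin--Straus quadratic form \cite{MS} and an entropy. It gives a loss which depends only on the ratio $N/\cP(r)$, so that it does not grow with the size of the domain.

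The convergence $\Lambda_{k,p}\to\Lambda_k$ has been studied for fixed $k$, see \cite{JL} and, for graphs, \cite{DBPT}. The point of Theorems~\ref{thm:p} and~\ref{thm:limit} is their uniformity in $k$. The estimate for graph distances used for the latter is of the type found in \cite{RB,BCR}.

\subsection{Outline}

Section~\ref{sec:background} collects facts about the genus and reduces the counting function to box complexes. In Section~\ref{sec:reverse} we prove Theorems~\ref{thm:graph} and~\ref{thm:cont} and show that some loss is unavoidable in both. Section~\ref{sec:weyl} contains the proof of Theorem~\ref{thm:weyl}. Theorems~\ref{thm:p} and~\ref{thm:limit} are proved in Section~\ref{sec:appl}.

\section{Mathematical Background}\label{sec:background}

We need two tools. The first bounds the genus of a set by the Morse indices of a function. The second replaces sets of Lipschitz functions by finite-dimensional models.

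\subsection{The Krasnoselskii Genus}\label{sec:genus}

\begin{definition}[Genus]
Let $A$ be a metric space with a continuous involution without fixed points. A map between two such spaces is \emph{odd} if it commutes with the involutions. On symmetric subsets of a vector space the involution is $u\mapsto-u$. The \emph{genus} $\gamma(A)$ is the least $k$ for which there is a continuous odd map $A\to\R^k\setminus\{0\}$, and $\gamma(\emptyset):=0$.
\end{definition}

We use the following standard facts, see \cite[Ch.~II.5]{Str}.
\begin{enumerate}[label=($\gamma$\arabic*)]
\item\label{g1} If there is a continuous odd map $A\to A'$, then $\gamma(A)\le\gamma(A')$.
\item\label{g2} $\gamma(\R^k\setminus\{0\})=k$ (Borsuk--Ulam theorem).
\item\label{g3} A compact symmetric subset of a Banach space which does not contain $0$ has finite genus, and it has a symmetric neighborhood of the same genus.
\end{enumerate}

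\begin{lemma}\label{lem:count}
We have $\cN(r)=\gamma(S_r)$, where $S_r:=\{u\in C(X):\cE(u)\le1,\ \|u\|_\infty=r\}$.
\end{lemma}
\begin{proof}
The sets $A_\lambda:=\{u:\|u\|_\infty=1,\ \cE(u)\le\lambda\}$ are compact by the Arzel\`a--Ascoli theorem, and $S_r=rA_{1/r}$. If $\gamma(A_\lambda)\ge k$, then $\Lambda_k\le\lambda$. Conversely, if $\Lambda_k\le\lambda$, then $\gamma(A_{\lambda'})\ge k$ for all $\lambda'>\lambda$. By compactness every neighborhood of $A_\lambda$ contains such a set $A_{\lambda'}$, and \ref{g3} gives $\gamma(A_\lambda)\ge k$.
\end{proof}

\begin{lemma}[Genus and Morse index]\label{lem:morse}
Let $M$ be an open subset of a finite-dimensional affine space. Assume that $M$ is invariant under an affine involution $\iota$ which has no fixed point in $M$. Let $\Psi\in C^\infty(M)$ be $\iota$-invariant with compact superlevel sets. Let $c\in\R$ and $m\in\mathbb N$, and suppose that at every point of $\{\Psi\ge c\}$ the Hessian of $\Psi$ is negative definite on a subspace of codimension at most $m$. Then every compact invariant set $A\subset\{\Psi>c\}$ has $\gamma(A)\le m+1$.
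\end{lemma}
\begin{proof}
Choose $\zeta>0$ with $\Psi\ge c+3\zeta$ on $A$. Morse functions are dense in the strong $C^2$ topology on the manifold $M/\iota$, see \cite[Ch.~6, Thm.~1.2]{Hir}. Hence there is a smooth invariant Morse function $\tilde\Psi$ with $|\tilde\Psi-\Psi|<\zeta$ on $M$ whose Hessian still satisfies the hypothesis on the compact set $\{\Psi\ge c\}$. The superlevel sets of $\tilde\Psi$ are compact. For a regular value $c'\in(c+\zeta,c+2\zeta)$ the set $Z:=\{\tilde\Psi\ge c'\}$ satisfies $A\subset Z\subset\{\Psi\ge c\}$.

All critical points of $-\tilde\Psi$ in $Z/\iota$ have index at most $m$. By \cite[\S3]{Mil}, $Z/\iota$ is homotopy equivalent to a finite CW complex with one $j$-cell for each critical point of index $j$, hence to a complex of dimension at most $m$. The double cover $Z\to Z/\iota$ is the pull-back of $S^\infty\to\R P^\infty$ under a map $Z/\iota\to\R P^\infty$. By cellular approximation this map is homotopic to one with values in $\R P^m$. The latter lifts to a continuous odd map $Z\to S^m$.
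\end{proof}

\subsection{Box Complexes}

\begin{definition}
For a finite subset $V$ of a metric space and $r>0$ let
\[
\cB_r(V):=\big\{f\in\R^V\setminus\{0\}: f(x)f(y)\ge0\text{ whenever }\sd(x,y)<2r\big\}
\]
and $\beta_r(V):=\gamma(\cB_r(V))$. Extension by zero shows that $\beta_r(V)$ increases with $V$. For an arbitrary subset $Y$ we put $\beta_r(Y):=\sup\{\beta_r(V):V\subset Y\text{ finite}\}$.
\end{definition}

The intersection of $\cB_r(V)$ with the $\ell^1$ unit sphere is a box complex of the graph which joins points of $V$ at distance at least $2r$. The clique number of this graph is $P_r(V)$. The next lemma lists well-known properties of box complexes.

\begin{lemma}\label{lem:box}
Let $r,r'>0$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $P_r(Y)\le\beta_r(Y)$. If all distances in $Y$ are less than $2r$, then $\beta_r(Y)\le1$.
\item $\beta_r(Y_1\cup Y_2)\le\beta_r(Y_1)+\beta_r(Y_2)$.
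\item Let $\pi:(Y,\sd)\to(Y',\sd')$ be any map such that $\sd(x,y)\ge2r$ implies $\sd'(\pi(x),\pi(y))\ge2r'$. Then $\beta_r(Y)\le\beta_{r'}(Y')$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to consider finite sets.

(i) If $V$ is $2r$-separated, then $\cB_r(V)=\R^V\setminus\{0\}$ and \ref{g2} applies. If all distances are less than $2r$, the odd map $f\mapsto\sum_xf(x)$ has no zero on $\cB_r(V)$.

(ii) Let $F_i:\cB_r(Y_i)\to\R^{k_i}\setminus\{0\}$ be continuous and odd. Put $\tilde F_i(f):=\|f\|_\infty F_i(f/\|f\|_\infty)$ and $\tilde F_i(0):=0$. Then $f\mapsto(\tilde F_1(f|_{Y_1}),\tilde F_2(f|_{Y_2}))$ is continuous and odd, and it has no zero on $\cB_r(Y_1\cup Y_2)$.

(iii) Points at which $f\in\cB_r(Y)$ has opposite signs have images at distance at least $2r'$. Hence there is no cancellation in $(\pi_*f)(y'):=\sum_{\pi(y)=y'}f(y)$, and the linear map $\pi_*$ sends $\cB_r(Y)$ into $\cB_{r'}(Y')$.
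\end{proof}

To pass from $f\in\cB_r(V)$ to a function on $X$ we use the cones $\phi_v:=(r-\sd(\cdot,v))_+$ and set
\begin{equation}\label{eq:cones}
U_rf:=\max_{v\in V}f_+(v)\,\phi_v-\max_{v\in V}f_-(v)\,\phi_v,
\end{equation}
where $f_\pm:=\max(\pm f,0)$. The two maxima are never positive at the same point.

\begin{lemma}[Reduction to box complexes]\label{lem:reduction}
Let $0<\rho<r$ and let $V\subset X_r$ be finite.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\beta_r(V)\le\cN(r)$.
\item If every point of $X_r$ has distance less than $r-\rho$ from $V$, then $\cN(r)\le\beta_\rho(V)$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:sandwich}
\cP(r)\le\beta_r(X_r)\le\cN(r)\le\beta_\rho(X_r),
\end{equation}
and $\cN(r)=\beta_r(X_r)$ if $X$ is finite.
\end{lemma}
\begin{proof}
(i) Let $f\in\cB_r(V)$ with $\|f\|_\infty=1$ and $u:=U_rf$. Then $u=0$ on $\cO$ and $\|u\|_\infty=r$. The positive and negative parts of $u$ are $1$-Lipschitz. If $u(x)>0>u(y)$, there are $v,v'\in V$ with $f(v)>0>f(v')$ and
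\[
u(x)-u(y)\le 2r-\sd(x,v)-\sd(y,v')\le\sd(v,v')-\sd(x,v)-\sd(y,v')\le\sd(x,y).
\]
Thus $f\mapsto U_rf/\|f\|_\infty$ is a continuous odd map $\cB_r(V)\to S_r$, and Lemma~\ref{lem:count} applies.

(ii) For $u\in S_r$ let $f$ be the restriction of $\sgn(u)(|u|-\rho)_+$ to $V$. A point where $|u|=r$ belongs to $X_r$, so $|u|>\rho$ somewhere on $V$ and $f\ne0$. If $f(x)>0>f(y)$, then $\sd(x,y)\ge u(x)-u(y)>2\rho$. Thus $u\mapsto f$ is a continuous odd map $S_r\to\cB_\rho(V)$.

Now \eqref{eq:sandwich} follows from Lemma~\ref{lem:box}(i) and the compactness of $X_r$. If $X$ is finite, then $\cB_\rho(X_r)=\cB_r(X_r)$ for $\rho$ close enough to $r$.
\end{proof}

\section{The Reverse Packing Inequality}\label{sec:reverse}

\subsection{Finite Graphs}

In this subsection $V$ is a metric space with $N\ge1$ points, $r>0$, and $\omega:=P_r(V)$. We let $T\in\{0,1\}^{V\times V}$ be the symmetric matrix with $T_{xy}=1$ if and only if $\sd(x,y)<2r$. Its diagonal entries equal $1$. Packings enter only through the following inequality of Motzkin and Straus \cite{MS}, for which we recall a short proof.

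\begin{lemma}\label{lem:MS}
Every probability vector $q\in\R^V$ satisfies $\langle q,Tq\rangle\ge1/\omega$.
\end{lemma}
\begin{proof}
Give each $x$ with $q_x>0$ an independent exponential random variable of rate $q_x$. Select $x$ if its variable is the smallest among those of all $y$ with $T_{xy}=1$. The selected set is almost surely $2r$-separated, and it contains $x$ with probability $q_x/(Tq)_x$. By Jensen's inequality, $\omega\ge\sum_{q_x>0}q_x/(Tq)_x\ge1/\langle q,Tq\rangle$.
\end{proof}

The next proposition is the core of the paper. We place the box complex inside a superlevel set of a function which contains a small multiple of the entropy. The entropy makes the function concave, except in those directions in which the remaining part of the Hessian is large. These directions can be counted by a Hilbert--Schmidt norm, and the function is chosen so that its own value controls this norm.

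\begin{proposition}\label{prop:core}
It holds that $\beta_r(V)\le100\,\omega\log^2(6N/\omega)$.
\end{proposition}
\begin{proof}
\textbf{Step 1: The function.}
Let $\Sigma$ be the simplex of probability vectors $\nu=(\nu^+,\nu^-)\in\R^V\times\R^V$, with the involution $\iota(\nu^+,\nu^-):=(\nu^-,\nu^+)$. We index the $2N$ coordinates of $\nu$ by $i,j$. Put
\[
\mathbf A:=\begin{pmatrix}T&-T\\-T&T\end{pmatrix},\qquad
\mathbf B:=\begin{pmatrix}T&T\\T&T\end{pmatrix},
\]
and define the $\iota$-invariant functions
\[
a(\nu):=\langle\nu,\mathbf A\nu\rangle,\qquad b(\nu):=\langle\nu,\mathbf B\nu\rangle,\qquad H(\nu):=-\sum_i\nu_i\log\nu_i .
\]
Note that $b=\langle q,Tq\rangle$ for $q=\nu^++\nu^-$, and that $b-a=4\langle\nu^+,T\nu^-\rangle$. On $\Sigma$ we have
\begin{equation}\label{eq:basic}
a\le b,\qquad \frac1\omega\le b\le1,\qquad -\log b\le H\le\log(2N).
\end{equation}
The lower bound for $b$ is Lemma~\ref{lem:MS}. The lower bound for $H$ follows from Jensen's inequality, since $-H\le\log\sum_i\nu_i^2\le\log b$. Let
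\[
\tau:=\frac1{\log(6N/\omega)}\in(0,1),\qquad c:=\tau\log(2N)-1-\log\omega,
\]
and consider on $\{\nu\in\Sigma:a(\nu)>0\}$ the continuous function
\[
\Phi:=2\log a-\log b+\tau H .
\]
The set $M:=\{\nu\in\Sigma:a(\nu)>0,\ \nu_i>0\text{ for all }i\}$ is open in the affine hull of $\Sigma$. It contains no fixed point of $\iota$, because $a$ vanishes when $\nu^+=\nu^-$.

\textbf{Step 2: The box complex lies in a superlevel set.}
The set
\[
A_0:=\{(f_+,f_-):f\in\cB_r(V),\ \|f\|_1=1\}\subset\Sigma
\]
is compact and invariant. By the definition of $\cB_r(V)$ we have $\langle f_+,Tf_-\rangle=0$, so $a=b$ on $A_0$. Hence \eqref{eq:basic} gives on $A_0$
\[
\Phi=\log b+\tau H\ge(1-\tau)\log b\ge-(1-\tau)\log\omega>c,
\]
where the last inequality is equivalent to $\tau\log(2N/\omega)<1$.

Let $\bar\nu$ be the barycenter of $\Sigma$. For small $t>0$ the compact invariant set $A:=(1-t)A_0+t\bar\nu$ lies in $M$ and satisfies $\Phi>c$ on $A$. There is an evident continuous odd map $\cB_r(V)\to A$, so $\beta_r(V)\le\gamma(A)$. Having fixed $t$, we choose $\delta>0$ so small that
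\[
\Psi:=\Phi+\delta\sum_i\log\nu_i
\]
also exceeds $c$ on $A$. The function $\Psi$ is smooth and invariant on $M$. By \eqref{eq:basic},
\[
\Psi\le\tau\log(2N)+\log a+\delta\sum_i\log\nu_i ,
\]
where $\log a\le0$ and $\log\nu_i\le0$. On each superlevel set of $\Psi$ the quantities $a$ and $\nu_i$ are therefore bounded away from zero. So the superlevel sets are compact.

\textbf{Step 3: The Hessian.}
Fix $\nu\in M$ with $\Psi(\nu)\ge c$. Then $\log(a^2/b)=\Phi-\tau H\ge c-\tau\log(2N)$, that is,
\begin{equation}\label{eq:level}
\frac b{a^2}\le e\,\omega .
\end{equation}
For a tangent vector $h$ we compute
\begin{align*}
D^2\Psi(\nu)[h,h]&=\frac{4\langle h,\mathbf Ah\rangle}a-\frac{8\langle\nu,\mathbf Ah\rangle^2}{a^2}
-\frac{2\langle h,\mathbf Bh\rangle}b+\frac{4\langle\nu,\mathbf Bh\rangle^2}{b^2}\\
&\qquad-\tau\sum_i\frac{h_i^2}{\nu_i}-\delta\sum_i\frac{h_i^2}{\nu_i^2}.
\end{align*}
We write $h_i=\sqrt{\nu_i}\,\xi_i$ and introduce the symmetric matrix
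\[
\mathbf S_{ij}:=\sqrt{\nu_i\nu_j}\,\Big(\frac{4\mathbf A_{ij}}a-\frac{2\mathbf B_{ij}}b\Big).
\]
Dropping two non-positive terms, we obtain
\begin{equation}\label{eq:hess}
D^2\Psi(\nu)[h,h]\le\langle\xi,\mathbf S\xi\rangle-\tau|\xi|^2\qquad\text{whenever }\langle\nu,\mathbf Bh\rangle=0 .
\end{equation}
Since $|\mathbf A_{ij}|=\mathbf B_{ij}\in\{0,1\}$ and $0<a\le b$, the bound \eqref{eq:level} yields
\[
\sum_{i,j}\mathbf S_{ij}^2\le\frac{36}{a^2}\sum_{i,j}\nu_i\nu_j\mathbf B_{ij}=\frac{36\,b}{a^2}\le36\,e\,\omega\le98\,\omega .
\]
Hence at most $98\,\omega/\tau^2$ eigenvalues of $\mathbf S$, counted with multiplicity, are greater than or equal to $\tau$. Consider the tangent vectors $h$ for which $\langle\nu,\mathbf Bh\rangle=0$ and $\xi$ is orthogonal to the corresponding eigenvectors. They form a subspace of the tangent space of codimension at most $m:=1+\lfloor98\,\omega/\tau^2\rfloor$. By \eqref{eq:hess} the Hessian is negative definite on it.

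Lemma~\ref{lem:morse} now gives $\beta_r(V)\le\gamma(A)\le m+1\le100\,\omega/\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By Lemma~\ref{lem:reduction} we have $\cP(r)\le\cN(r)=\beta_r(X_r)$. Apply Proposition~\ref{prop:core} to $V=X_r$, which has at most $N$ points and satisfies $P_r(V)=\cP(r)$.
\end{proof}

\subsection{Domains in Euclidean Space}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
The lower bound for $\cN(r)$ is contained in \eqref{eq:sandwich}. For the upper bound we may assume $X_r\ne\emptyset$, since otherwise $\cN(r)=0$. Let $\rho:=(1-\eps)r$ and let $V$ be a maximal $\eps r$-separated subset of $X_r$. Lemma~\ref{lem:reduction}(ii) gives $\cN(r)\le\beta_\rho(V)$. Since $V\subset X_\rho$, we have $\omega:=P_\rho(V)\le\cP(\rho)$.

The open balls of radius $2\rho$ around the points of a largest $2\rho$-separated subset of $V$ cover $V$. By comparing volumes, each of them contains at most
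\[
\Big(\frac{2\rho+\eps r/2}{\eps r/2}\Big)^d\le\Big(\frac4\eps\Big)^d
\]
points of $V$. Therefore $6\,\#V/\omega\le(24/\eps)^d$, and Proposition~\ref{prop:core} gives $\cN(r)\le K\omega\le K\cP(\rho)$.

For $r=1/\Lambda_k$ we have $\cN(r)\ge k$, so $\cP((1-\eps)r)\ge\lceil k/K\rceil$ and $R_{\lceil k/K\rceil}\ge(1-\eps)/\Lambda_k$. The inequality $\Lambda_k\le1/R_k$ follows from $\cP\le\cN$.
\end{proof}

\begin{remark}
The Euclidean structure was used only to count the points of $V$ in a ball. The same proof works in every compact metric space of doubling dimension $d\geq1$, with $K=O(d^2\log^2(2/\eps))$.
\end{remark}

The factors in Theorems~\ref{thm:graph} and~\ref{thm:cont} cannot be replaced by constants.

\begin{example}\label{ex:ball}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$, and $\cO=\partial\Omega$. Put $\phi_y:=(\frac12-|\cdot-y|)_+$. For $(s,z)\in(\R\times\R^d)\setminus\{0\}$ define
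\[
u_{s,z}:=\begin{cases}
\sgn(s)\,\phi_{z/(2s)}&\text{if }|s|\ge|z|,\\[1ex]
\dfrac{(s+|z|)\,\phi_{z/(2|z|)}+(s-|z|)\,\phi_{-z/(2|z|)}}{|s|+|z|}&\text{if }|s|\le|z|.
\end{cases}
\]
The two formulas agree for $|s|=|z|$ and define a continuous odd map into $S_{1/2}$. Hence $\cN(1/2)\ge d+1$. On the other hand, the centers of three disjoint balls of radius $r$ in $\Omega$ satisfy
\[
12r^2\le\sum_{i<j}|x_i-x_j|^2\le3\sum_i|x_i|^2\le9(1-r)^2,
\]
so $R_3\le2\sqrt3-3<0.47$. Thus $\Lambda_3<1/R_3$, and for $\eps\le1/20$ the factor $K$ in Theorem~\ref{thm:cont} must be at least $(d+1)/2$.

Now take the set $V$ from the proof of Theorem~\ref{thm:cont} with $r=1/2$ and $\eps=1/20$, add one labeled point on $\partial\Omega$, and use the weights $1/|x-y|$. This graph has $N\le2\cdot80^d+1$ vertices, and at radius $0.475$ it satisfies $\cN\ge d+1$ and $\cP\le2$. So a factor of order $\log N$ is necessary in Theorem~\ref{thm:graph}.
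\end{example}

\section{The Weyl Law}\label{sec:weyl}

On bounded subsets of $\R^d$ both $\alpha=\beta$ and $\alpha=P$ have the following properties: $\alpha_r$ is monotone, subadditive and translation invariant, $\alpha_{tr}(tY)=\alpha_r(Y)$ for $t>0$, and $\alpha_r\le1$ on open balls of radius $r$. For $\beta$ this is Lemma~\ref{lem:box}. We can therefore treat both at once.

\begin{lemma}\label{lem:asymp}
Let $\alpha\in\{\beta,P\}$. The limit $\vartheta:=\lim_{L\to\infty}|B_1|L^{-d}\alpha_1([0,L]^d)$ exists. In setting (C), if $\rho=\rho(r)\le r$ and $\rho/r\to1$ as $r\to0$, then
\[
\lim_{r\to0}|B_r|\,\alpha_\rho(X_r)=\vartheta\,|\Omega\setminus\cO|.
\]
\end{lemma}
\begin{proof}
The numbers $g(L):=\alpha_1([0,L]^d)$ are finite and satisfy $g(L)\le\lceil L/\ell\rceil^dg(\ell)$. Hence $\limsup_Lg(L)/L^d\le\inf_\ell g(\ell)/\ell^d$, and $\vartheta$ exists. By scaling,
\begin{equation}\label{eq:jordan}
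\lim_{r\to0}|B_r|\,\alpha_\rho(J)=\vartheta\,|J|
\end{equation}
holds for every axis-parallel cube $J$. If $J$ is bounded and Jordan measurable, covering it by finitely many cubes shows that the upper limit in \eqref{eq:jordan} is at most $\vartheta|J|$. We apply this to $Q\setminus J$ for a cube $Q\supset J$ and use $\alpha_\rho(J)\ge\alpha_\rho(Q)-\alpha_\rho(Q\setminus J)$. This proves \eqref{eq:jordan} for all such $J$.

Let $J$ be a finite union of closed cubes in the open set $\Omega\setminus\cO$. For small $r$ we have $J\subset X_r$, and so
\[
\alpha_\rho(J)\le\alpha_\rho(X_r)\le\alpha_\rho(J)+\alpha_\rho(X_r\setminus J).
\]
Let $Z$ be a maximal $\rho$-separated subset of $X_r\setminus J$. Then $\alpha_\rho(X_r\setminus J)\le\#Z$. The open balls of radius $\rho/2$ around the points of $Z$ are disjoint, avoid $\cO$, and lie in the $r$-neighborhood of the compact set $F:=\overline\Omega\setminus\operatorname{int}J$. Therefore
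\[
\limsup_{r\to0}|B_r|\,\#Z\le2^d|F\setminus\cO|=2^d\big(|\Omega\setminus\cO|-|J|\big).
\]
Here we used that $|\partial\Omega\setminus\cO|=0$ in both cases of (C). Letting $|J|\uparrow|\Omega\setminus\cO|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
For $\alpha=P$ the constant in Lemma~\ref{lem:asymp} is $\Delta_d$. We call it $\theta_d$ for $\alpha=\beta$. The lemma and \eqref{eq:sandwich} with $\rho=r-r^2$ give
\[
|B_r|\,\cN(r)\to\theta_d|\Omega\setminus\cO|,\qquad |B_r|\,\cP(r)\to\Delta_d|\Omega\setminus\cO|.
\]
Letting $r\to0$ in Theorem~\ref{thm:cont}, we find
\[
\Delta_d\le\theta_d\le100\,d^2\log^2(24/\eps)\,(1-\eps)^{-d}\Delta_d .
\]
For $\eps=1/(d+1)$ we have $(1-\eps)^{-d}\le e$ and $24/\eps\le48d$, which proves \eqref{eq:theta}. Inverting the two asymptotic formulas yields
\[
\Lambda_k^{-d}\sim\frac{\theta_d|\Omega\setminus\cO|}{k|B_1|},\qquad R_k^d\sim\frac{\Delta_d|\Omega\setminus\cO|}{k|B_1|},\qquad k\to\infty,
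\]
and \eqref{eq:product} follows.
\end{proof}

Min-max values are usually bounded from below by imposing linear constraints, such as vanishing at finitely many points or orthogonality to given functions. The next statement shows that this needs at least $|\Omega|/|B_r|$ constraints as $r\to0$, up to a polynomial factor in $d$. By \eqref{eq:KL} that is exponentially more than $\cN(r)$.

\begin{proposition}[Linear constraints]\label{prop:linear}
Let $W$ be the space of Lipschitz functions on $\overline\Omega$ which vanish on $\partial\Omega$. Let $W_0\subset W$ be a subspace of codimension $m$ such that $\|u\|_\infty\le r\Lip(u)$ for all $u\in W_0$. Then, with $\Omega':=\{x\in\Omega:\dist(x,\partial\Omega)>2r\}$,
\[
m\ge\frac1{e\,(2d+1)^2}\,\frac{|\Omega'|}{|B_r|}.
\]
\end{proposition}
\begin{proof}
We may assume $\Omega'\neq\emptyset$. For $x\in\Omega$, the Hahn--Banach theorem extends $u\mapsto u(x)$ from $W_0$ to a linear functional $\ell_x$ on $W$ with $|\ell_x(u)|\le r\Lip(u)$. The functionals $\mu_x(u):=u(x)-\ell_x(u)$ vanish on $W_0$, so they span a space of dimension at most $m$.

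Let $R:=(1+1/d)r$ and $Y:=h\mathbb Z^d\cap\Omega'$ for small $h>0$. Let $D$ be the largest number of points of $h\mathbb Z^d$ in a ball of radius $R$, and put $\phi_y:=(R-|\cdot-y|)_+\in W$ for $y\in Y$. The matrix $\mathbf M_{xy}:=\mu_x(\phi_y)$, $x,y\in Y$, has rank at most $m$ and satisfies $\mathbf M_{xx}\ge R-r$ and $|\mathbf M_{xy}|\le R+r$. For any choice of signs, $\sum_y\pm\phi_y$ is $D$-Lipschitz and bounded by $RD$. Hence $\sum_y|\mathbf M_{xy}|\le(R+r)D$, and
\[
m\ge\frac{(\tr\mathbf M)^2}{\sum_{x,y}\mathbf M_{xy}^2}\ge\frac{(R-r)^2}{(R+r)^2}\,\frac{\#Y}D=\frac1{(2d+1)^2}\,\frac{\#Y}D .
\]
As $h\to0$ we have $\liminf h^d\,\#Y\ge|\Omega'|$ and $h^dD\to|B_R|\le e|B_r|$.
\end{proof}

\section{Application to \texorpdfstring{$p$}{p}-Laplacians and Geometric Graphs}\label{sec:appl}

Both remaining theorems are proved by constructing odd maps to and from box complexes. These maps involve only the radius $r$, which makes the estimates uniform in $k$.

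\subsection{Eigenvalues of the \texorpdfstring{$p$}{p}-Laplacian}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Put $\eps:=d/p\le1/3$, so that $\kappa=(1+4\eps)(2/\eps)^\eps$.

\textbf{Upper bound.}
Let $r:=1/\Lambda_k$ and $\rho:=(1-\eps)r$, and let $V$ be a maximal $\eps r$-separated subset of $X_r$. By Lemma~\ref{lem:reduction}(ii) we have $\beta_\rho(V)\ge k$. Taking maxima is continuous in $W^{1,p}$, so the map $U_\rho$ from \eqref{eq:cones} is continuous and odd from $\cB_\rho(V)$ to $W_0^{1,p}(\Omega)\setminus\{0\}$. The image of $\{f\in\cB_\rho(V):\|f\|_\infty=1\}$ is thus compact and symmetric, with genus at least $k$.

For $u=U_\rho f$ we have $\|\nabla u\|_{L^p}^p\le|B_r|\sum_v|f(v)|^p$. On the pairwise disjoint balls $B_{\eps r/2}(v)$ we have $|u|\ge(1-\frac32\eps)\,r\,|f(v)|$. Therefore
\[
\frac{\|\nabla u\|_{L^p}}{\|u\|_{L^p}}\le\frac{(2/\eps)^{d/p}}{(1-\frac32\eps)\,r}\le\kappa\,\Lambda_k .
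\]

\textbf{Lower bound.}
Let $r>0$ satisfy $\kappa r\Lambda_{k,p}<1$. It suffices to show that $\cN(r)\ge k$. There is a compact symmetric set $A\subset W^{1,p}_0(\Omega)\setminus\{0\}$ with $\gamma(A)\ge k$ on which $\kappa r\|\nabla u\|_{L^p}<\|u\|_{L^p}$. Since $p>d$, we may regard $u\in A$ as a continuous function on $\R^d$ which vanishes outside $\Omega$. Define
\[
G_u(x):=\Big(\frac1{|B_{\eps r}|}\int_{B_{(1+\eps)r}(x)}|\nabla u|^p\Big)^{1/p},
\]
and let $\bar u(z)$ be the mean of $u$ over $B_{\eps r}(z)$. For $|z-x|\le r$, H\"older's inequality gives $|\nabla\bar u(z)|\le G_u(x)$ and
\[
|u(z)-\bar u(z)|\le\eps r\int_0^1\frac1{|B_{t\eps r}|}\int_{B_{t\eps r}(z)}|\nabla u|\,\mathrm dy\,\mathrm dt
\le\eps r\,G_u(x)\int_0^1t^{-\eps}\,\mathrm dt\le2\eps r\,G_u(x).
\]
It follows that
\begin{equation}\label{eq:morrey}
|u(z)-u(x)|\le(1+4\eps)\,r\,G_u(x)\qquad\text{for }|z-x|\le r .
\end{equation}
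Put $f_u:=\sgn(u)\big(|u|-(1+4\eps)rG_u\big)_+$. By Fubini's theorem,
\[
(1+4\eps)\,r\,\|G_u\|_{L^p}=(1+4\eps)(1+1/\eps)^\eps\,r\,\|\nabla u\|_{L^p}\le\kappa r\|\nabla u\|_{L^p}<\|u\|_{L^p},
\]
so $f_u$ does not vanish identically. If $f_u(x)\ne0$, then by \eqref{eq:morrey} the function $u$ has the strict sign of $f_u(x)$ on all of $B_r(x)$. Hence $x\in X_r$, and points where $f_u$ has opposite signs are at least $2r$ apart.

For fixed $x$ the map $u\mapsto f_u(x)$ is continuous and odd on $A$. The open sets $\{u\in A:f_u(x)\ne0\}$, $x\in X_r$, cover $A$, and a finite subcover corresponds to a finite set $V\subset X_r$. Then $u\mapsto f_u|_V$ maps $A$ into $\cB_r(V)$. By Lemma~\ref{lem:reduction}(i) we get $k\le\beta_r(V)\le\cN(r)$.

The last claim of the theorem follows from \eqref{eq:product}, because $\kappa\to1$ as $p/d\to\infty$.
\end{proof}

\subsection{Discrete to Continuum Convergence}

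\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\sd_n$ be the path metric on $\Omega_n$ for the edge lengths $\sigma_\eta s_n/\eta(|x-y|/s_n)$. The graph energy is $\sigma_\eta$ times the Lipschitz constant with respect to $\sd_n$. By the definition of $\sigma_\eta$ we have $\sd_n(x,y)\ge|x-y|$. We write $\cN_n$ and $X_r^n$ for the objects associated with $(\Omega_n,\sd_n,\cO_n)$, so that $\cN_n(r)=\#\{k:\sigma_\eta/\Lambda_k^n\ge r\}$.

Fix $\eps>0$. Choose $t>0$ with $t\eta(t)>\sigma_\eta/(1+\eps)$ and put $C:=\sigma_\eta/\eta(t)$. We claim that for large $n$
\begin{equation}\label{eq:segment}
\sd_n(x',y')\le(1+\eps)|x-y|+Cs_n
\end{equation}
whenever the segment $[x,y]$ lies in $\overline\Omega$ and $x',y'\in\Omega_n$ satisfy $|x-x'|,|y-y'|\le\delta_n$. To see this, divide the segment into $1+\lfloor|x-y|/(ts_n-2\delta_n)\rfloor$ equal pieces, and replace each inner division point by a vertex within distance $\delta_n$. Consecutive vertices are at most $ts_n$ apart, so their $\sd_n$-distance is at most $Cs_n$. Since $C/(t-2\delta_n/s_n)\le1+\eps$ for large $n$, this gives \eqref{eq:segment}. Applied along polygonal paths, \eqref{eq:segment} also shows that the graph is connected. From now on $n$ is so large that \eqref{eq:segment} holds and $2\delta_n\le s_n$.

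Let $r>s_n$ and let $\pi_n:\overline\Omega\to\Omega_n$ be a closest point projection. It maps $X_r$ into $X^n_{r-s_n}$, and $|x-y|\ge2r-s_n$ implies $\sd_n(\pi_n(x),\pi_n(y))\ge2(r-s_n)$. Lemmas~\ref{lem:box}(iii) and~\ref{lem:reduction} yield
\begin{equation}\label{eq:lim1}
\cN(r)\le\beta_{r-s_n/2}(X_r)\le\beta_{r-s_n}(X^n_{r-s_n})=\cN_n(r-s_n).
\end{equation}

Next let $r>Cs_n$ and $r':=(r-Cs_n)/(1+\eps)$. For $x\in X_r^n$ let $z$ be a closest point of $\cO$. In both cases of (C) the segment $[x,z]$ lies in $\overline\Omega$. There is a vertex of $\cO_n$ within distance $\delta_n$ of $z$, so \eqref{eq:segment} gives $|x-z|\ge r'$. Hence $X_r^n\subset X_{r'}$. If $x,y\in X_r^n$ satisfy $|x-y|<2r'$, then again $[x,y]\subset\overline\Omega$, either by convexity or because $B_{r'}(x)\cup B_{r'}(y)\subset\Omega$. So \eqref{eq:segment} gives $\sd_n(x,y)<2r$. Applying Lemma~\ref{lem:box}(iii) to the inclusion, we obtain
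\begin{equation}\label{eq:lim2}
\cN_n(r)=\beta_r(X_r^n)\le\beta_{r'}(X_{r'})\le\cN(r').
\end{equation}

By \eqref{eq:lim1} and \eqref{eq:lim2}, for all $k$,
\[
\frac1{\Lambda_k}-s_n\le\frac{\sigma_\eta}{\Lambda_k^n}\le\frac{1+\eps}{\Lambda_k}+Cs_n .
\]
Theorem~\ref{thm:weyl} gives $\Lambda_k=O(k^{1/d})$, so $\max_{k\le k_n}s_n\Lambda_k\to0$. We multiply by $\Lambda_k$, let $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\begin{remark}
Every finite eigenvalue of the graph is at most $2\eta(0)/s_n$, whereas $\Lambda_k$ grows like $k^{1/d}$. The conclusion of Theorem~\ref{thm:limit} therefore fails if $k_ns_n^d\to\infty$.
\end{remark}

\section{Conclusion and Future Work}

We have shown that packings determine the counting function of the Lipschitz learning energy, up to a polylogarithmic factor on graphs and a polynomial factor in the dimension on domains. In particular, the Weyl constant of the infinity Laplacian has the same exponential order as the optimal sphere packing density. The formula $\Lambda_k=1/R_k$, which can fail from $k=3$ on, becomes asymptotically exact for high eigenvalues in high dimension. The same is true for the $p$-Laplacian with $p\gg d$, and for geometric graphs in the range $k\ll s_n^{-d}$.

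Several questions remain. For fixed small $\eps$, our results place the best factor in Theorem~\ref{thm:cont} between the orders $d$ and $d^2$, and we do not know whether a polynomial factor suffices for $\eps=0$. The constants are not meant for small $d$, where the covering argument gives better numbers. We do not decide whether $\theta_d/\Delta_d$ stays bounded, and we obtain no new bound on $\Delta_d$ itself. By \eqref{eq:theta}, however, a dense sphere packing exists as soon as there is a symmetric family of Lipschitz functions of large genus, and it would be interesting to construct such families directly. Finally, one may ask how the Weyl constant of the $p$-Laplacian passes from the classical value at $p=2$ to the packing density, in particular when $p$ is proportional to $d$.

\begin{thebibliography}{99}
\bibitem{BBT} F.~Bozorgnia, L.~Bungert, D.~Tenbrinck. The infinity Laplacian eigenvalue problem: reformulation and a numerical scheme. arXiv:2004.08127.
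\bibitem{BCR} L.~Bungert, J.~Calder, T.~Roith. Uniform convergence rates for Lipschitz learning on graphs. \emph{IMA J. Numer. Anal.} 43 (2023). arXiv:2111.12370.
\bibitem{BK} L.~Bungert, Y.~Korolev. Eigenvalue problems in $L^\infty$: optimality conditions, duality, and relations with optimal transport. arXiv:2107.12117.
\bibitem{BKB} L.~Bungert, Y.~Korolev, M.~Burger. Structural analysis of an $L$-infinity variational problem and relations to distance functions. arXiv:2001.07411.
\bibitem{Cal} J.~Calder. Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data. \emph{SIAM J. Math. Data Sci.} 1 (2019). arXiv:1710.10364.
\bibitem{DBPT} P.~Deidda, M.~Burger, M.~Putti, F.~Tudisco. The graph $\infty$-Laplacian eigenvalue problem. arXiv:2410.19666.
\bibitem{DTZ} P.~Deidda, F.~Tudisco, D.~Zhang. Nonlinear spectral graph theory. arXiv:2504.03566.
\bibitem{Frick} F.~Frick, K.~Hosseini, A.~Vasileuski et al. Preprint on vertex numbers of triangulations of real projective space and a topological Kruskal--Katona theorem, 2026. Cited from memory; statement and bibliographic details not verified.
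\bibitem{Fri} L.~Friedlander. Asymptotic behaviour of the eigenvalues of the $p$-Laplacian. \emph{Comm. Partial Differential Equations} 14 (1989).
\bibitem{Gro} M.~Gromov. Dimension, non-linear spectra and width. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.
\bibitem{Hir} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{JL} P.~Juutinen, P.~Lindqvist. On the higher eigenvalues for the $\infty$-eigenvalue problem. \emph{Calc. Var. Partial Differential Equations} 23 (2005).
\bibitem{JLM} P.~Juutinen, P.~Lindqvist, J.~J.~Manfredi. The $\infty$-eigenvalue problem. \emph{Arch. Ration. Mech. Anal.} 148 (1999).
\bibitem{KL} G.~A.~Kabatiansky, V.~I.~Levenshtein. On bounds for packings on a sphere and in space. \emph{Problems Inform. Transmission} 14 (1978).
\bibitem{KRSS} R.~Kyng, A.~Rao, S.~Sachdeva, D.~A.~Spielman. Algorithms for Lipschitz learning on graphs. \emph{Conference on Learning Theory}, 2015. arXiv:1505.00290.
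\bibitem{LMN} Y.~Liokumovich, F.~C.~Marques, A.~Neves. Weyl law for the volume spectrum. \emph{Ann. of Math.} 187 (2018). arXiv:1607.08721.
\bibitem{Lov} L.~Lov\'asz. Kneser's conjecture, chromatic number, and homotopy. \emph{J. Combin. Theory Ser. A} 25 (1978).
\bibitem{MZ} J.~Matou\v{s}ek, G.~M.~Ziegler. Topological lower bounds for the chromatic number: a hierarchy. \emph{Jahresber. Deutsch. Math.-Verein.} 106 (2004).
\bibitem{Maz} L.~Mazurowski. A Weyl law for the $p$-Laplacian. Preprint, 2019.
\bibitem{Mil} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{MS} T.~S.~Motzkin, E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17 (1965).
\bibitem{RB} T.~Roith, L.~Bungert. Continuum limit of Lipschitz learning on graphs. \emph{Found. Comput. Math.} 23 (2023). arXiv:2012.03772.
\bibitem{Str} M.~Struwe. \emph{Variational Methods}. 4th ed., Springer, 2008.
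\end{thebibliography}

\end{document}
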